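# The nonergodic convergence rate of the indefinite proximal ADMM on a fixed finite-dimensional problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Liu proved an $\mathcal O(1/t)$ rate for the ergodic averages of the proximal alternating direction method of multipliers (P-ADMM), with an indefinite proximal term and a Glowinski relaxation factor, without assuming strong convexity. We show that the averaging cannot be removed, even if the problem is fixed and finite-dimensional and the best iterate is returned. For each choice of the scalar parameters, we construct a convex problem with ten linear constraints whose $k$th iterate violates them by at least $k^{-0.95}$ for all large $k$. A variant in $\mathbb R^{21}$ covers the classical ADMM.

We also determine how far such examples can go. Consider convex problems with a KKT point and $l$ constraints, and parameters in Sun and Liu's range. The KKT residual can stay above $k^{-a}$ for all large $k$ if $a$ exceeds a critical exponent, and cannot if $a$ is below it. As $l\to\infty$, this exponent equals
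$$\frac12+(1+o(1))\frac{\ln l}{2l}.$$
For the sum of the objective and feasibility errors, it equals $\frac12+\Theta(\frac{\ln l}{l})$. If the objective is strongly convex, both measures are $o(1/k)$.

**MSC:** 90C25; 90C30

**Keywords:** proximal alternating direction method of multipliers; indefinite proximal term; nonergodic convergence rate; lower bound

## 1 Introduction

Given closed proper convex functions $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$, matrices $A_i\in\mathbb R^{l\times n_i}$ $(i=1,2)$ and a vector $b\in\mathbb R^l$, we consider the problem
$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b\}\tag{1}$$
and the following method.

---
**Algorithm 1** The P-ADMM for (1)

Choose $\beta,\gamma,r>0$, $G_1\succeq0$ and $(x_1^0,x_2^0,\lambda^0)$. Put $G_2=rI-\beta A_2^\top A_2$. For $k=1,2,\dots$, compute
$$\begin{cases}
x_1^{k}=\operatorname{argmin}\{\theta_1(x_1)+\frac\beta2\|A_1x_1+A_2x_2^{k-1}-b-\frac{\lambda^{k-1}}\beta\|^2+\frac12\|x_1-x_1^{k-1}\|_{G_1}^2\},\\
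x_2^{k}=\operatorname{argmin}\{\theta_2(x_2)+\frac\beta2\|A_1x_1^{k}+A_2x_2-b-\frac{\lambda^{k-1}}\beta\|^2+\frac12\|x_2-x_2^{k-1}\|_{G_2}^2\},\\
\lambda^{k}=\lambda^{k-1}-\gamma\beta(A_1x_1^k+A_2x_2^k-b).
\end{cases}\tag{2}$$

---

He, Ma and Yuan [1] showed that $G_2$ may be indefinite. Sun and Liu [2] combined an indefinite $G_2$ with any $\gamma\in(0,\frac{1+\sqrt5}2)$. They proved that the average of $t$ iterates has objective and feasibility errors $\mathcal O(1/t)$, assuming neither strong convexity nor a bounded feasible set. Their algorithm, however, returns the last iterate, and their experiment monitors that iterate. We ask how much of the rate survives without averaging.

For the classical ADMM with $\gamma=1$, the nonergodic rate is $\mathcal O(k^{-1/2})$ [3], and in fact $o(k^{-1/2})$ [4]. The known lower bounds are of two kinds. Davis and Yin [4] obtain a residual of order at least $k^{-a}$, for any $a>\frac12$, from an infinite direct sum of planar rotations that goes back to [5]. Their problem is infinite-dimensional. Gu and Yang [6], for the proximal point algorithm, and Chen *et al.* [7], for the ADMM, attain the order $K^{-1/2}$ in fixed dimension. Their problems depend on the horizon $K$, and [7, Remark 1] points out that this does not give one finite-dimensional instance that is slow at all iterations. The distinction can matter: for gradient flows, finite dimension improves the rate along a subsequence by a logarithmic factor [8].

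In this paper, we study a single run on a single finite-dimensional problem. Write $x=(x_1,x_2)$, $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$ and $A=(A_1,A_2)$. Let $\theta^*$ be the optimal value, and set
$$\mathrm{err}_k=|\theta(x^k)-\theta^*|+\|Ax^k-b\|,\qquad \mathrm{res}_k=\operatorname{dist}(A^\top\lambda^k,\partial\theta(x^k))+\|Ax^k-b\|.$$
For $m\ge2$, put
$$\overline a_m=\frac{m}{2(m-1)}(2m-2)^{1/m},$$
and let $\underline a_l$ be the root in $(\frac12,1)$ of $(2a)^l(2a-1)=2-2a$. For problems with a KKT point and the parameters of [2] (Assumption 3.1 below), we prove the following.

- For given $\beta,\gamma,r$, there is a problem with $m$ constraints on which $\mathrm{res}_k\ge k^{-\overline a_m-o(1)}$. There is one with $2m$ constraints on which $\mathrm{err}_k\ge k^{-\overline a_m-o(1)}$ (Theorem 4.1). Already $\overline a_5<0.95$.
- On every problem with $l$ constraints and any number of variables, both measures are $o(k^{-a})$ along a subsequence for each $a<\underline a_l$ (Theorem 3.1).
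- If $\theta$ is strongly convex, both measures are $o(1/k)$ (Theorem 3.2). Related bounds for the classical ADMM appear in [9, 10].

Both $\underline a_l$ and $\overline a_l$ equal $\frac12+(1+o(1))\frac{\ln l}{2l}$. Our examples have bounded feasible sets. Thus, of the two hypotheses removed in [2], strong convexity makes averaging unnecessary, while boundedness does not.

Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2 Preliminaries

For a symmetric matrix $G$, we write $\|y\|_G^2=y^\top Gy$. For any sequence, $\Delta y^k=y^k-y^{k-1}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the starting point, but not on iteration indices.

**Assumption 2.1** Problem (1) has a KKT point $(x^*,\lambda^*)$, that is, $A^\top\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$.

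Replace $\theta(x)$ by $\theta(x+x^*)-\theta^*-\langle\lambda^*,Ax\rangle$ and translate the iterates by $-(x^*,\lambda^*)$. This preserves (2) and $\mathrm{res}_k$, and changes $\mathrm{err}_k$ by a factor of at most $1+\|\lambda^*\|$. We may therefore suppose that
$$b=0,\qquad \theta\ge0=\theta(0).$$

Put $z=(x,\lambda)$, $N=\operatorname{diag}(G_1,rI)$ and $H=\operatorname{diag}(N,\frac1{\gamma\beta}I)$. Consider the linear relations
$$v^k=Ax^k,\quad \Delta\lambda^k=-\gamma\beta v^k,\quad p^k=\lambda^{k-1}-\beta v^k+\beta A_2\Delta x_2^k,\quad u^k=A^\top p^k-N\Delta x^k.\tag{3}$$
By the optimality conditions of the two subproblems, (2) is equivalent to (3) together with $u^k\in\partial\theta(x^k)$.

We shall use the quantities
$$d_k=\|\Delta z^k\|_H,\qquad g_k=\|\Delta z^k-\Delta z^{k-1}\|_H,\qquad R_k=\sup_{j\ge k}d_j.$$
Since $p^k-\lambda^k=\beta A_2\Delta x_2^k+\frac{1-\gamma}\gamma\Delta\lambda^k$, we have
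$$\|v^k\|+\|p^k-\lambda^k\|\le Cd_k,\qquad \|\Delta v^k\|+\|\Delta p^k+\gamma\beta v^k\|\le Cg_k.\tag{4}$$

## 3 Convergence rate of the iterates of the P-ADMM

Throughout this section, Assumption 2.1 and the following assumption hold.

**Assumption 3.1** (1) $G_1\succeq0$ and $G_1+\beta A_1^\top A_1\succ0$.

(2) $\gamma\in(0,\frac{1+\sqrt5}2)$ and $r>(1-\frac\varrho5)\beta\|A_2\|^2$, where $\varrho=\min\{\gamma,1+\gamma-\gamma^2\}$.

**Remark 3.1** Part (2) is the range of [2], where $r$ is written as $\alpha\tau$. Part (1) is the definiteness stated in [2, Remark 3.2]. It makes the first subproblem uniquely solvable. Together with (3), it gives
$$\|\Delta x^k\|+\|\Delta p^k\|+\|\Delta u^k\|\le C(d_{k-1}+d_k)\qquad(k\ge2).\tag{5}$$

We need four lemmas. The first is the computation of [2, Section 3]. We repeat it because we shall apply it to sequences that are not P-ADMM iterates.

**Lemma 3.1** *Any sequence satisfying (3) at the index $k$ obeys*
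$$\langle u^k,x^k\rangle\le\tfrac12\|z^{k-1}\|_H^2-\tfrac12\|z^k\|_H^2+Cd_k^2.\tag{6}$$
*If it also satisfies (3) at $k-1$, then*
$$\langle u^k,x^k\rangle+\langle\Delta u_2^k,\Delta x_2^k\rangle\le V_{k-1}-V_k-cd_k^2,\tag{7}$$
*where $V_k=\frac12\|z^k\|_H^2+Q_k$ and $0\le Q_k\le Cd_k^2$.*

*Proof* Write $y^k=\Delta x_2^k$. Expanding the squares in (3) gives
$$\langle u^k,x^k\rangle=\tfrac12\|z^{k-1}\|_H^2-\tfrac12\|z^k\|_H^2-\tfrac12\|\Delta x^k\|_N^2-\tfrac{(2-\gamma)\beta}2\|v^k\|^2+\beta\langle v^k,A_2y^k\rangle,$$
which implies (6). From $u_2^k=A_2^\top(\lambda^{k-1}-\beta v^k)-G_2y^k$, we get
$$\langle\Delta u_2^k,y^k\rangle=\beta\langle(1-\gamma)v^{k-1}-v^k,A_2y^k\rangle-\|y^k\|_{G_2}^2+\langle y^k,G_2y^{k-1}\rangle.$$
Put $B=\frac\varrho5\beta A_2^\top A_2$, $P=G_2+B\succ0$ and $\omega=\max\{1-\gamma,1-\gamma^{-1}\}$. Then $(1-\varrho)\omega=(1-\gamma)^2$ and $2-\gamma-\omega=\varrho/\gamma$. Young's inequality yields
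$$2\langle y^k,G_2y^{k-1}\rangle\le\|y^k\|_{P+B}^2+\|y^{k-1}\|_{P+B}^2,$$
$$2(1-\gamma)\langle v^{k-1},A_2y^k\rangle\le\omega\|v^{k-1}\|^2+(1-\varrho)\|A_2y^k\|^2.$$
With $Q_k=\frac12\|y^k\|_{P+B}^2+\frac{\omega\beta}2\|v^k\|^2$, the left side of (7) is therefore at most
$$V_{k-1}-V_k-\tfrac12\|\Delta x_1^k\|_{G_1}^2-\tfrac12\|y^k\|_P^2-\tfrac{\varrho\beta}{2\gamma}\|v^k\|^2.\qquad\square$$

From now on, $z^k$ is generated by (2). By convexity, $\langle u^k,x^k\rangle\ge\theta(x^k)\ge0$ and $\langle\Delta u_2^k,\Delta x_2^k\rangle\ge0$. Hence (7) and (4) give
$$\sup_{k\ge1}\big(\|z^k\|_H+\|p^k\|\big)<\infty,\qquad\sum_{k\ge1}\big(\theta(x^k)+d_k^2\big)<\infty.\tag{8}$$
Since $\langle u^k,x^k\rangle=\langle p^k,v^k\rangle-\langle N\Delta x^k,x^k\rangle$ and $\|u^k-A^\top\lambda^k\|\le Cd_k$, we also have
$$\theta(x^k)+\mathrm{err}_k+\mathrm{res}_k\le Cd_k.\tag{9}$$

We next control the second differences. Applying (7) to $\Delta z^k$ does not suffice, because its left side then has no definite sign. We first pass $\Delta z^k$ through a geometric filter, in the spirit of the multipliers of Zames and Falb [11].

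**Lemma 3.2** *There is an integer $M$ such that, for all $k\ge1$,*
$$\sum_{j>k}g_j^2\le CR_k^2,\qquad R_k^2\le C\sum_{i=0}^Md_{k+i}^2.$$

*Proof* Let $\mu=\frac{3-\sqrt5}2<\frac12$, so that $(1-\mu)^2=\mu$. Put $\sigma_k^2=\sum_{i\ge0}2^{-i}d_{k+i}^2$. For each sequence $y$ in (3), define
$$\hat y^k=\sum_{i\ge0}\mu^i\Delta y^{k+i}=\sum_{i\ge0}(1-\mu)\mu^iy^{k+i}-y^{k-1}.$$
These series converge by (5) and (8), and $\Delta y^k=\hat y^k-\mu\hat y^{k+1}$. By linearity, the filtered sequences satisfy (3) for $k\ge2$. With $J_{i,k}=\langle\hat u_i^k,\hat x_i^k\rangle$, inequality (7) gives, for $k\ge3$,
$$J_{1,k}+J_{2,k}+\langle\Delta\hat u_2^k,\Delta\hat x_2^k\rangle\le\hat V_{k-1}-\hat V_k-c\|\Delta\hat z^k\|_H^2.\tag{10}$$

For the second block, monotonicity of $\partial\theta_2$ gives
$$0\le\langle\hat u_2^{k-1}-\mu\hat u_2^k,\hat x_2^{k-1}-\mu\hat x_2^k\rangle=(1-\mu)(J_{2,k-1}-J_{2,k})+\mu\big(J_{2,k}+\langle\Delta\hat u_2^k,\Delta\hat x_2^k\rangle\big).$$

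For the first block, put
$$\kappa_k=(1-\mu)^2\sum_{0\le i<j}\mu^{i+j}\langle u_1^{k+i}-u_1^{k+j},x_1^{k+i}-x_1^{k+j}\rangle\ge0.$$
This is the covariance of $u_1$ and $x_1$ when the index $k+i$ has probability $(1-\mu)\mu^i$. The distribution for $k-1$ mixes the point mass at $k-1$, with weight $1-\mu$, and the distribution for $k$, with weight $\mu$. Therefore
$$\kappa_{k-1}=\mu\kappa_k+\mu(1-\mu)J_{1,k}\le\kappa_k+\mu(1-\mu)J_{1,k}.$$

Substituting both estimates into (10), we obtain
$$c\|\Delta\hat z^k\|_H^2\le W_{k-1}-W_k,\qquad W_k:=\hat V_k-\frac{\kappa_k}{\mu(1-\mu)}+\frac{1-\mu}\mu J_{2,k}.$$
From (5), $d_{k+i}\le2^{i/2}\sigma_k$ and $2\mu<1$, we have $|W_{k+1}|\le C\sigma_k^2\to0$. Thus $\sum_{j\ge k+2}\|\Delta\hat z^j\|_H^2\le C\sigma_k^2$. Since $g_j=\|\Delta\hat z^j-\mu\Delta\hat z^{j+1}\|_H$ and $g_{k+1}\le d_k+d_{k+1}$, it follows that
$$\sum_{j>k}g_j^2\le C\sigma_k^2.$$
As $\sigma_k^2\le2R_k^2$, the first assertion holds.

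Now apply (6) to the sequence $\Delta z^j$. For $j\ge2$,
$$0\le\langle\Delta u^j,\Delta x^j\rangle\le\tfrac12d_{j-1}^2-\tfrac12d_j^2+Cg_j^2.\tag{11}$$
Summation gives
$$R_k^2\le C\sigma_k^2\le C\sum_{i=0}^Md_{k+i}^2+C2^{-M}R_k^2,$$
with $C$ independent of $M$. Taking $M$ large proves the second assertion. $\square$

The next lemma says that a slow run is infeasible at a positive fraction of its iterations.

**Lemma 3.3** *Fix $K\ge1$. There is $c>0$ with the following property. If $R_T\le KR_{2T}$ and $TR_T$ is sufficiently large, then $\|v^k\|\ge cR_T$ for at least $cT$ indices $k\in(T,2T]$.*

*Proof* All sums run over $T<k\le2T$. The subgradient inequality at $x^k$ gives
$$\|\Delta x^k\|_N^2\le\theta(x^{k-1})-\theta(x^k)+\langle p^k,\Delta v^k\rangle.$$
Summation by parts gives
$$\sum\langle p^k,\Delta v^k\rangle=\langle p^{2T+1},v^{2T}\rangle-\langle p^{T+1},v^T\rangle-\sum\langle\Delta p^{k+1},v^k\rangle.$$
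Using (4), (5), (8), (9) and $d_k^2=\|\Delta x^k\|_N^2+\gamma\beta\|v^k\|^2$, we get
$$\sum d_k^2\le CR_T\Big(1+\sum\|v^k\|\Big).$$
On the other hand, Lemma 3.2 applied to disjoint windows of length $M+1$ gives $\sum d_k^2\ge cTR_{2T}^2\ge cTR_T^2/K^2$. Hence $\sum\|v^k\|\ge cTR_T$ when $TR_T$ is large. Each term is at most $CR_T$, and the assertion follows. $\square$

The last lemma says that early residuals are almost orthogonal to late multipliers.

**Lemma 3.4** *For all $j,T\ge1$, we have $\sum_{k=1}^T|\langle p^j,v^k\rangle|\le C(1+Td_j)$.*

*Proof* By convexity, $\theta\ge0$, (3), (4) and (8),
$$\theta(x^k)\ge\langle u^j,x^k-x^j\rangle\ge\langle p^j,v^k\rangle-Cd_j.$$
So the positive parts of $\langle p^j,v^k\rangle$ sum to at most $C(1+Td_j)$. Their signed sum is $\langle p^j,\lambda^0-\lambda^T\rangle/(\gamma\beta)$, which is bounded. The negative parts therefore obey the same estimate. $\square$

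**Theorem 3.1** *Under Assumptions 2.1 and 3.1, for every $a<\underline a_l$,*
$$\liminf_{t\to\infty}\;t^a\sup_{k\ge t}(\mathrm{err}_k+\mathrm{res}_k)=0.$$

*Proof* We may take $a>\frac12$. If the assertion fails, (9) gives $R_t\ge ct^{-a}$ for all $t\ge1$. We shall find $l+1$ almost orthogonal unit vectors in $\mathbb R^l$.

Since $(2a)^l(a-\frac12)<1-a$, there are $q>1$ and $\eta>0$ with
$$q>2a(1+\eta),\qquad(1+\eta)q^l(a-\tfrac12)<1-a.\tag{12}$$
Put $K=4^{(1+\eta)/\eta}$. For large $U$, the interval $[U,U^{1+\eta}]$ contains an integer $T$ with $R_T\le KR_{2T}$. Otherwise, doubling $\eta\log_2U+O(1)$ times would give $R_t=O(U^{-2(1+\eta)})$ at some $t\le U^{1+\eta}$, contrary to $R_t\ge ct^{-a}$.

Let $S\to\infty$; the symbol $o(\cdot)$ refers to this limit. For $n=0,\dots,l$, choose such an integer $T_n\in[S^{q^n},S^{(1+\eta)q^n}]$, and put
$$\rho_n=R_{T_n},\qquad L_n=\lfloor\sqrt{T_n}/\ln T_n\rfloor.$$
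Since $T_n\rho_n\to\infty$, Lemma 3.3 applies to each $T_n$.

For $k\in(T_n,2T_n]$, let $\Gamma_k=\sum_{i=1}^{L_n}g_{k+i}$. By (4),
$$\|p^k-p^{k+L_n}-\gamma\beta L_nv^k\|\le CL_n\Gamma_k.\tag{13}$$
By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$\sum_{T_n<k\le2T_n}\Gamma_k\le CL_n\sqrt{T_n}\,\rho_n=o(T_n\rho_n).\tag{14}$$

We choose indices $k_n\in(T_n,2T_n]$ in the order $n=l,l-1,\dots,0$. With $y_n=p^{k_n}-p^{k_n+L_n}$, we shall ensure that $\|y_n\|\ge cL_n\rho_n$, and we put $e_n=y_n/\|y_n\|$. Suppose this has been done for all $s>n$. Lemma 3.4 and (12) give, for each such $s$,
$$\frac1{T_n\rho_n}\sum_{k\le2T_n}|\langle e_s,v^k\rangle|\le C\frac{1+T_n\rho_s}{T_n\rho_nL_s\rho_s}\le C\big(T_n^{a-1}T_s^{a-1/2}+T_n^aT_s^{-1/2}\big)\ln T_s=o(1).$$
By this estimate and (14), one of the $cT_n$ indices supplied by Lemma 3.3, call it $k_n$, satisfies
$$\|v^{k_n}\|\ge c\rho_n,\qquad\Gamma_{k_n}+\sum_{s>n}|\langle e_s,v^{k_n}\rangle|=o(\rho_n).$$
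Now (13) gives $\|y_n\|\ge cL_n\rho_n$ and $e_n=v^{k_n}/\|v^{k_n}\|+o(1)$. Thus $\langle e_n,e_s\rangle=o(1)$ for all $s>n$.

The Gram matrix of $e_0,\dots,e_l\in\mathbb R^l$ is singular, yet it tends to the identity. This is a contradiction. $\square$

Strong convexity excludes slow runs altogether.

**Theorem 3.2** *Let Assumptions 2.1 and 3.1 hold. Suppose that $\theta_2$ is strongly convex, and that either $\theta_1$ is strongly convex or $G_1=0$. Then $\mathrm{err}_k+\mathrm{res}_k=o(1/k)$.*

*Proof* Here $\langle\Delta u^j,\Delta x^j\rangle\ge c\|\Delta x^j\|_N^2$. By (11) and Lemma 3.2, $\sum_{j\ge k}\|\Delta x^j\|_N^2\le CR_k^2$.

Put $\Phi_j=\langle p^j,v^j\rangle-\theta(x^j)$, which tends to $0$. The subgradient inequality at $x^{j-1}$ and (4) give
$$\Phi_{j-1}-\Phi_j\ge-\langle\Delta p^j,v^j\rangle-\langle N\Delta x^{j-1},\Delta x^j\rangle\ge\tfrac{\gamma\beta}2\|v^j\|^2-Cg_j^2-\|\Delta x^{j-1}\|_N\|\Delta x^j\|_N.$$
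Summing over $j>k$, we obtain
$$\sum_{j>k}d_j^2\le2\langle p^k,v^k\rangle+CR_k^2\le\frac{\|\lambda^{k-1}\|^2-\|\lambda^k\|^2}{\gamma\beta}+CR_k^2.$$
By Lemma 3.2 and (8), $\sum_kR_k^2<\infty$. Summing over $k$ thus gives $\sum_jjd_j^2<\infty$, and Lemma 3.2 then gives $\sum_kkR_k^2<\infty$. Since $R_k$ is nonincreasing, $R_k=o(1/k)$. Apply (9). $\square$

## 4 Slowly convergent examples

A planar rotation through an angle of about $T^{-1/2}$ per step can keep its speed for about $T$ steps. The example of [4] uses a new plane for each time scale. We reuse finitely many planes in turn. Once the motion in one plane has died down, we lower its frequency, while another plane keeps the residual large. Changing the frequency violates convexity slightly, and one extra variable repairs all these violations.

Fix $\beta,\gamma,r>0$ and $m\ge2$, and put $q=(2m-2)^{1/m}$. We choose $\varepsilon\in(0,\frac14]$ small, depending only on $\beta,\gamma,r$, and then $S$ large. Set $T_n=0$ and $\delta_n=1$ for $n\le0$. For $n\ge1$, set
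$$T_n=\lceil S^{q^n}\rceil,\qquad\delta_n=\frac{4^{-n}}{T_n},\qquad\phi_n=\frac{\varepsilon2^{-n}}{\sqrt{T_n}},\qquad\psi_n=\frac{\ln(\delta_{n-m}/\delta_n)}{T_n-T_{n-m}}.$$
For large $S$, we have $T_{n+1}\ge2T_n$ and $1\le T_n\psi_n\le2\ln(4^nT_n)$. Moreover, $4^n$ is at most a fixed power of $\ln T_n$. Hence, for large $S$ and all $n\ge1$,
$$4\phi_n^2\le T_n^{-1}\le\psi_n\le\phi_n,\qquad\psi_{n+1}\le(2T_n)^{-1}.\tag{15}$$

Fix a residue class modulo $m$. The intervals $(T_{n-m},T_n]$, with $n\ge1$ in this class, partition the positive integers. Let $n(k)$ be the index of the interval containing $k$, and put
$$\zeta_k=-\psi_{n(k)}+\mathrm i\phi_{n(k)},\qquad E_k=\exp(\zeta_1+\dots+\zeta_k).$$
Then $\sum_k|\zeta_k|^2\le2\sum_nT_n\phi_n^2\le\varepsilon^2$. The moduli $|E_k|$ decrease, and $|E_{T_n}|=\delta_n$ for $n$ in the class.

An *oscillator* of this class consists of real sequences $w^k,v^k,\lambda^k,\pi^k$, with $v^0=0$, such that
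$$\Delta\lambda^k=-\gamma\beta v^k,\qquad\pi^k=\lambda^{k-1}-\beta v^{k-1}-r\Delta v^k,\qquad\Delta Z_k=\zeta_k\tilde Z_k\qquad(k\ge1),\tag{16}$$
where
$$Z_k=\sqrt r\,w^k+\frac{\mathrm i\lambda^k}{\sqrt{\gamma\beta}},\qquad\tilde Z_k=\sqrt r\,w^k+\frac{\mathrm i\pi^k}{\sqrt{\gamma\beta}}.$$

**Lemma 4.1** *If $\varepsilon$ is small, each $Z_0$ with $|Z_0|=1$ determines a unique oscillator of each class, and*
$$|\tilde Z_k-Z_0E_k|\le\tfrac14|E_k|\qquad(k\ge1).\tag{17}$$
*Moreover, the maximum of $|\zeta_kE_k|$ over the $m$ classes is at least $k^{-\overline a_m-o(1)}$ as $k\to\infty$.*

*Proof* Put $\Delta Z_0=\zeta_0=0$. By the first two equations in (16), $\tilde Z_k-Z_{k-1}$ is a real-linear function of $(\Delta Z_k,\Delta Z_{k-1})$, with coefficients depending only on $\beta,\gamma,r$. Since $|\zeta_k|\le\varepsilon$, the third equation is a contractive fixed-point equation for $\Delta Z_k$. Its solution satisfies
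$$|\Delta Z_k|\le|\zeta_k|\big(|Z_{k-1}|+C_0|\Delta Z_k|+C_0|\Delta Z_{k-1}|\big),$$
where $C_0=C_0(\beta,\gamma,r)$. For small $\varepsilon$, induction gives $|\Delta Z_k|\le2|\zeta_k||Z_{k-1}|\le4|\zeta_k||Z_k|$. Consequently,
$$\tilde Z_k=Z_{k-1}\big(1+O(|\zeta_k|+|\zeta_{k-1}|)\big),\qquad Z_k=Z_{k-1}\exp\big(\zeta_k+O(|\zeta_k|^2+|\zeta_{k-1}|^2)\big),$$
with implied constants depending only on $C_0$. Multiplying over $k$ gives $Z_k=Z_0E_k(1+O(\varepsilon^2))$, and so $\tilde Z_k=Z_0E_k(1+O(\varepsilon))$. This proves (17).

Given a large $k$, choose $n$ with $1/\psi_{n-1}<k\le1/\psi_n$. By (15), $T_{n-m}\le T_{n-2}<k\le T_n$. In the class of $n$, therefore,
$$|\zeta_kE_k|\ge\phi_n\delta_{n-m}e^{-\psi_nk}\ge e^{-1}\phi_n\delta_{n-m}=T_n^{-\frac12-q^{-m}-o(1)}.$$
Since $k>1/\psi_{n-1}=T_{n-1}^{1-o(1)}$, we have $T_n\le k^{q+o(1)}$. Finally, $q(\frac12+q^{-m})=\overline a_m$. $\square$

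We now realize any finite family of oscillators by one convex function. The last step of the proof is the standard interpolation by a supremum of affine functions [12, Theorem 24.8], [13].

**Lemma 4.2** *Take $l$ oscillators with $|Z_0|=1$, and collect them into vectors $w^k,v^k,\lambda^k,\pi^k\in\mathbb R^l$. There are real numbers $s^k\to0$ and a Lipschitz convex function $f$ on $\mathbb R^{2l+1}$, minimized at $0$, such that*
$$(-r\Delta s^k,\,-r\Delta w^k,\,\pi^k)\in\partial f(s^k,w^k,v^k)\qquad(k\ge1).\tag{18}$$

*Proof* First consider one oscillator. Write $X=\sqrt r\,w$ and $Y=\pi/\sqrt{\gamma\beta}$, and define the convex–concave functions
$$\Psi_n(w,\pi)=\tfrac{\psi_n}2(X^2-Y^2)+\phi_nXY.$$
The real and imaginary parts of the last equation in (16) say that
$$\partial_w\Psi_{n(k)}(w^k,\pi^k)=-r\Delta w^k,\qquad\partial_\pi\Psi_{n(k)}(w^k,\pi^k)=-v^k.$$
Put $f_k=\Psi_{n(k)}(w^k,\pi^k)+\pi^kv^k$. For $j,k\ge1$, concavity in $\pi$ and convexity in $w$ give
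$$\begin{aligned}D_{jk}&:=f_j-f_k+r\Delta w^k(w^j-w^k)-\pi^k(v^j-v^k)\\
&=\big[\Psi_{n(j)}(w^j,\pi^j)-v^j(\pi^k-\pi^j)\big]-\big[\Psi_{n(k)}(w^k,\pi^k)-r\Delta w^k(w^j-w^k)\big]\\
&\ge(\Psi_{n(j)}-\Psi_{n(k)})(w^j,\pi^k).\end{aligned}$$
Thus $D_{jk}\ge0$ if $n(j)=n(k)$.

Otherwise, let $n$ be the smaller and $n'$ the larger of $n(j),n(k)$. Put $\psi=\psi_n-\psi_{n'}$ and $\phi=\phi_n-\phi_{n'}$. By (15), $\phi^2\le\psi\le1$. Let $X,Y$ correspond to $(w^j,\pi^k)$.

- If $n=n(j)$, then $k>T_n$, so $|Y|\le2\delta_n$ by (17). Also $D_{jk}\ge\frac\psi2(X^2-Y^2)+\phi XY\ge-Y^2$.
- If $n=n(k)$, then $j>T_n$, so $|X|\le2\delta_n$ by (17). Also $D_{jk}\ge\frac\psi2(Y^2-X^2)-\phi XY\ge-X^2$.

In both cases, $D_{jk}\ge-4\delta_n^2$.

Now sum over the $l$ oscillators. Let $\nu$ be the least index with $\min\{j,k\}\le T_\nu$. Since $\delta_n$ decreases,
$$\sum D_{jk}\ge\begin{cases}0&\text{if }\max\{j,k\}\le T_\nu,\\-4l\delta_\nu^2&\text{otherwise.}\end{cases}\tag{19}$$

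To compensate for the second case, put $\Lambda=\sqrt{8l/r}$ and
$$h_k=\Lambda\sum_{n\ge1}\delta_n\big(\mathbf 1_{k\le T_n}+\mathbf 1_{k\le T_n+1}\big),\qquad s^k=\sum_{j>k}h_j.$$
The sequence $h_k=-\Delta s^k$ is positive and nonincreasing. It is summable because $T_n\delta_n=4^{-n}$. Let $\chi$ be the continuous function with $\chi(0)=0$ and slope $rh_k$ between $\frac12(s^{k+1}+s^k)$ and $\frac12(s^k+s^{k-1})$, for each $k\ge1$. It is convex, so
$$\chi(s^j)-\chi(s^k)-rh_k(s^j-s^k)\ge0.\tag{20}$$
In the second case of (19), the midpoint of $s^{T_\nu}$ and $s^{T_\nu+1}$ separates $s^j$ from $s^k$. The slope of $\chi$ jumps there by at least $r\Lambda\delta_\nu$. The distance from this midpoint to $s^j$ is at least $h_{T_\nu+1}/2\ge\Lambda\delta_\nu/2$. So the left side of (20) is then at least $r\Lambda^2\delta_\nu^2/2=4l\delta_\nu^2$.

Let $\xi^k=(s^k,w^k,v^k)$, let $u_2^k$ be the left side of (18), and put $F_k=\chi(s^k)+\sum f_k$, the sum running over the oscillators. Adding the estimates, we get
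$$F_j\ge F_k+\langle u_2^k,\xi^j-\xi^k\rangle\qquad(j,k\ge1).$$
Define
$$f(\xi)=\sup_{k\ge1}\{F_k+\langle u_2^k,\xi-\xi^k\rangle\}.$$
As $(F_k,u_2^k,\xi^k)\to0$, this function is finite, convex and Lipschitz. It satisfies $f(\xi^k)=F_k$, which gives (18). Letting $k\to\infty$ in (18) yields $0\in\partial f(0)$. $\square$

**Theorem 4.1** *Let $\beta,\gamma,r>0$ and $m\ge2$. In each case below, there are a problem (1) and a starting point for which the P-ADMM with $G_1=0$ satisfies the stated bound, for every $a>\overline a_m$ and all sufficiently large $k$:*

1. *$l=m$, $n_2=2m+1$ and $\mathrm{res}_k\ge k^{-a}$;*
2. *$l=2m$, $n_2=4m+1$ and $\|Ax^k-b\|\ge k^{-a}$;*
3. *$A_2=-A_1=I_{4m+1}$, $b=0$ and $\|x_1^k-x_2^k\|\ge k^{-a}$.*

*In each problem, $A_1=-I$, $\|A_2\|=1$, the feasible set is bounded and meets $\operatorname{ri}\operatorname{dom}\theta$, and there is a KKT point with $\lambda^*\ne0$.*

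*Proof* For case 1, take one oscillator of each class, with $Z_0=1$. For case 2, take two of each class, with $Z_0=1$ and $Z_0=\mathrm i$. Let $\theta_2$ be the function $f$ of Lemma 4.2 plus the indicator of a closed ball centered at $0$ that contains all $\xi^k$. Let $\theta_1$ be the indicator of $\{0\}\subset\mathbb R^l$, and put
$$A_1=-I,\qquad A_2(s,w,v)=v,\qquad b=0.$$
The origin is a KKT point, and $0\in\operatorname{ri}\operatorname{dom}\theta$.

With $x_1^k=0$ and $x_2^k=\xi^k$, the relations (3) give $p^k=\lambda^{k-1}-\beta v^{k-1}$ and
$$u_2^k=(-r\Delta s^k,-r\Delta w^k,\pi^k)\in\partial\theta_2(x_2^k).$$
Hence $(0,\xi^k,\lambda^k)$ is the P-ADMM sequence, and $Ax^k=v^k$.

In case 1, let $y\in\partial\theta_2(x_2^k)$. Monotonicity gives $\langle u_2^{k+1}-y,\Delta x_2^{k+1}\rangle\ge0$, and therefore
$$r\|\Delta x_2^{k+1}\|\le\|y-A_2^\top\lambda^k\|+\beta\|v^k\|.$$
Also $\|v^{k+1}\|\le\|v^k\|+\|\Delta x_2^{k+1}\|$. So $|\Delta Z_{k+1}|\le C\,\mathrm{res}_k$ for every oscillator. By (17), $|\Delta Z_{k+1}|\ge\frac34|\zeta_{k+1}E_{k+1}|$, and Lemma 4.1 gives the bound.

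In case 2, note that $-\sqrt{\gamma\beta}\,v^k=\operatorname{Im}\Delta Z_k$ for each oscillator. By (17), the two values in one class are within $\frac14|\zeta_kE_k|$ of $\operatorname{Im}(\zeta_kE_k)$ and $\operatorname{Re}(\zeta_kE_k)$, respectively. Hence, for every class,
$$\sqrt{\gamma\beta}\,\|Ax^k\|\ge\big(1-\tfrac{\sqrt2}4\big)|\zeta_kE_k|.\tag{21}$$
Lemma 4.1 again gives the bound.

In case 3, keep $\theta_2$ from case 2 and let $\theta_1$ be the indicator of the subspace $\{v=0\}\subset\mathbb R^{4m+1}$. Extend $\lambda^0$ by zeros. The first subproblem forces the $v$-component of $x_1^k$ and the $(s,w)$-components of $p^k$ to vanish. Thus $x_2^k$ and the $v$-component of $\lambda^k$ obey the same recursion as in case 2, and $\|x_1^k-x_2^k\|\ge\|v^k\|$.

Finally, choose $\lambda^*\ne0$ in the space of $v$. Add $\langle\lambda^*,v\rangle$ to $\theta_2$ and $\lambda^*$ to $\lambda^0$. This shifts the multipliers, including that of the KKT point, and changes neither $x^k$ nor $\mathrm{res}_k$. $\square$

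**Remark 4.1** Under Assumption 3.1, these problems satisfy all hypotheses of [2, Theorem 3.1], so their ergodic averages have error $\mathcal O(1/t)$. Take $m=5$, for which $\overline a_5=\frac58\,8^{1/5}<0.95$. In cases 2 and 3, (21) shows that no iterate with $k\ge1$ is feasible. Therefore
$$\min_{1\le k\le t}\mathrm{err}_k\ge t^{-0.95}\qquad\text{for all large }t.$$
Case 3 with $r=\beta$ has $G_1=G_2=0$, and is the classical ADMM in $\mathbb R^{21}$.

Let $a_{\rm res}(l)$ be the supremum of the numbers $a$ such that $\liminf_kk^a\,\mathrm{res}_k=0$ for every run with $l$ constraints under Assumptions 2.1 and 3.1. Define $a_{\rm err}(l)$ in the same way.

**Corollary 4.1** *For all sufficiently large $l$,*
$$\frac{\ln l-\ln\ln l}{2l}\le a_{\rm res}(l)-\frac12\le\frac{\ln l+2}{2l},\qquad\frac{\ln l-\ln\ln l}{2l}\le a_{\rm err}(l)-\frac12\le\frac{\ln l+2}{l}.$$

*Proof* For $s=(\ln l-\ln\ln l)/l$ and large $l$,
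$$(1+s)^ls\le e^{ls}s=1-\frac{\ln\ln l}{\ln l}<1-s.$$
So $\underline a_l>(1+s)/2$, and Theorem 3.1 gives both lower estimates. Next,
$$2\overline a_m=1+\frac{\ln m+1+\ln2+o(1)}m.$$
For the upper estimates, apply case 1 of Theorem 4.1 with $m=l$ and case 2 with $m=\lfloor l/2\rfloor$. In case 2, add a zero row to $A$ if $l$ is odd. $\square$

**Remark 4.2** The leading constant is sharp for the KKT residual. For $a_{\rm err}(l)-\frac12$, our bounds differ asymptotically by a factor of two, and we do not determine either exponent for an individual $l$. The examples depend on $\beta,\gamma,r$ and use infinitely many affine functions, so they give no lower bound for piecewise linear-quadratic models such as the compressive sensing problem tested in [2].

## References

1. He, B, Ma, F, Yuan, X: Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.* **75**, 361-388 (2020)
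2. Sun, M, Liu, J: The convergence rate of the proximal alternating direction method of multipliers with indefinite proximal regularization. *J. Inequal. Appl.* **2017**, 19 (2017)
3. He, B, Yuan, X: On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. *Numer. Math.* **130**, 567-577 (2015)
4. Davis, D, Yin, W: Convergence rate analysis of several splitting schemes. In: *Splitting Methods in Communication, Imaging, Science, and Engineering*, pp. 115-163. Springer, Cham (2016)
5. Bauschke, HH, Bello Cruz, JY, Nghia, TTA, Phan, HM, Wang, X: The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* **185**, 63-79 (2014)
6. Gu, G, Yang, J: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.* **30**, 1905-1921 (2020)
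7. Chen, K, Sun, D, Yuan, Y, Zhang, G, Zhao, X: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
8. Siegel, JW, Wojtowytsch, S: A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610 (2023)
9. Davis, D, Yin, W: Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions. *Math. Oper. Res.* **42**, 783-805 (2017)
10. Zamani, M, Abbaszadehpeivasti, H, de Klerk, E: The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865 (2022)
11. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6**, 89-108 (1968)
12. Rockafellar, RT: *Convex Analysis*. Princeton University Press, Princeton (1970)
13. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307-345 (2017)
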